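# On the Limits of Token Reuse under a Kurdyka–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Islamov et al. (2026) show that stochastic conditional gradient methods reach error $\tilde O\big((L\rho^2\sigma_\star^2/\mu^4T)^{1/3}\big)$ from $T$ tokens under a $\mu$-Kurdyka–Łojasiewicz ($\mu$-KL) condition. Their method spends each token on one gradient evaluation. Known lower bounds also count evaluations, so they leave room for repeated passes to reach the statistical rate $T^{-1/2}$. We prove that no dimension-free improvement is possible beyond logarithmic factors. Our lower bound holds for learners that know all $T$ sampled loss functions completely and have unlimited computation, in the Euclidean, sign and spectral geometries. The same construction shows that finding an $\varepsilon$-stationary point requires $\tilde\Omega(\varepsilon^{-4})$ *distinct samples* under bounded variance, and $\tilde\Omega(\varepsilon^{-3})$ under mean-squared smoothness. The proof builds a fingerprinting test into a smooth loss with no spurious stationary points. The dimension of the construction is finite but doubly exponential.

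## 1 Introduction

A token budget $T$ can mean the number of tokens processed or the number of tokens available. The batch–sequence–token (BST) rule of Islamov et al. (2026) identifies the two through $T=KBS$, where $K$ is the number of steps, $B$ the batch size and $S$ the sequence length. With smoothness $L$, KL constant $\mu$, norm-equivalence constant $\rho$ and per-token variance $\sigma_\star^2$, the rule selects $K_\star$ steps and gives error $\tilde O(\varepsilon_\star)$, where

$$
K_\star=\Big(\frac{L^2T}{\mu^2\rho^2\sigma_\star^2}\Big)^{1/3},\qquad
\varepsilon_\star=\frac{L}{\mu^2K_\star}=\Big(\frac{L\rho^2\sigma_\star^2}{\mu^4T}\Big)^{1/3}. \tag{1}
$$

Each of the $K_\star$ batches is already large enough to estimate a gradient to the required accuracy. If one batch could serve every step, the error would be of order $T^{-1/2}$. Since limited corpora are routinely repeated, we ask: *can a method that reuses its tokens beat the $T^{-1/3}$ law?*

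Oracle lower bounds do not answer this. Their basic hard instance hides the next coordinate behind a rare Bernoulli event. A single sample on which that event occurs determines the whole gradient field, and a learner can keep using that sample. We need an instance in which using a sample makes it useless later, even though its entire loss function is visible from the start.

Our contributions are the following.

- **A statistical lower bound matching the BST error.** Every learner given $T$ sampled loss functions has worst-case error $\tilde\Omega(\varepsilon_\star)$. One pass is therefore optimal up to logarithms, jointly in $L$, $\mu$, $\rho\sigma_\star$ and $T$.
- **The sample complexity of stationarity.** The exponents $\varepsilon^{-4}$ and $\varepsilon^{-3}$, known to be optimal for oracle calls, are also optimal for distinct samples.
- **A fixed loss that exhausts its sample.** Every $O(\log T)$ levels of progress disqualify at least one informative sample, however the learner combines its data.

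## 2 Related Works

**Rates under KL conditions.** Fatkhullin et al. (2022) obtain the $\varepsilon^{-3}$ rate for SGD. Islamov et al. (2026) obtain it for the conditional gradient method of Pethick et al. (2025). Masiha et al. (2026) prove a matching Euclidean lower bound on oracle calls, and Ou and Wang (2026) treat the Polyak–Łojasiewicz case with heavy tails. Both build on the zero-chains of Carmon et al. (2020) and Arjevani et al. (2023).

**Samples versus oracle calls.** Our access model is the global stochastic oracle of Foster et al. (2019), who determine the sample complexity of stationarity for convex objectives up to logarithms. To our knowledge, the strongest earlier lower bounds applicable to our problems in this model have the mean-estimation order $\varepsilon^{-2}$. Muennighoff et al. (2023) and Chai and Xiong (2026) study token repetition empirically.

**Adaptive data analysis.** Tracing and then disabling samples is the idea behind the lower bounds of Hardt and Ullman (2014) and Steinke and Ullman (2015). Our use of a Beta prior follows the fingerprinting literature (Tardos, 2003; Steinke and Ullman, 2017). Those attacks use an analyst who knows the population and reveals queries one at a time. Elder (2016) and Nissim et al. (2023) study the removal of this informational advantage. Our setting has no analyst, and the learner can inspect every future query on its sample.

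**Other ingredients.** We borrow two-out-of-three redundancy from von Neumann (1956) and square-root amplitude growth from the tree embedding of Bourgain (1986). Assigning a coordinate to each data pattern is familiar from Shalev-Shwartz et al. (2009).

## 3 Problem Formulation and Assumptions

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}\,\phi(x;\xi)$ over a finite-dimensional Euclidean space $\mathcal X$. The space also carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. One draw of $\xi$ is a token, and $f^\star=\min f$. The following assumptions hold for all $x,x'\in\mathcal X$.

**Assumption A1.** $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$.

**Assumption A2.** $\|x\|_*\le\rho\|x\|_2$. We take the smallest such $\rho$.

**Assumption A3.** $f(0)-f^\star\le\Delta$ and $\|\nabla f(x)\|_*\ge\mu\min\{f(x)-f^\star,\Delta\}$.

Some truncation is necessary, because a globally smooth function satisfying the untruncated inequality everywhere is constant (Masiha et al., 2026, Theorem 2.1). Assumption A3 implies the $\mu$-KL inequality on the initial sublevel set, so our lower bound also applies to that larger class.

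**Assumption A4.** $\mathbb E\nabla\phi(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla\phi(x;\xi)-\nabla f(x)\|_2^2\le\sigma_\star^2$.

A *learner* is any randomized map from the functions $\phi(\cdot;\xi_1),\dots,\phi(\cdot;\xi_T)$, with independent $\xi_i\sim\mathcal D$, to a point $\hat x$. This covers any number of epochs, any batch schedule, variance reduction, higher-order methods and exact regularized empirical risk minimization.

## 4 Theoretical Analysis

The proofs are in the appendix. The letters $c,C,T_0$ denote positive universal constants.

**Theorem 1.** Fix $L,\mu,\Delta$ and the product $\rho\sigma_\star$, and choose the Euclidean, $\ell_\infty$ or spectral norm. Suppose that

$$T\ge T_0,\qquad \log^{10}T\le K_\star\le T,\qquad \varepsilon_\star\le\Delta\le cL/\mu^2 .$$

There is a space of dimension at most $\exp\exp(CK_\star)$ with the following property. For every learner, some instance satisfies A1–A4 and, with probability at least $0.9$,

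$$f(\hat x)-f^\star\ \ge\ \frac{c}{\log^{12}T}\Big(\frac{L\rho^2\sigma_\star^2}{\mu^4T}\Big)^{1/3}.$$

The condition on $K_\star$ says that the BST batch lies between $1$ and $T/\log^{10}T$. For fixed problem constants it holds for all large $T$.

**Corollary 1 (Minimax error under reuse).** Under the conditions of Theorem 1, the minimax expected error over all dimensions lies between $c\,\varepsilon_\star/\log^{12}T$ and $C\varepsilon_\star\log^2T$. The upper bound is attained by one pass of unconstrained stochastic conditional gradient with $BS=\lceil T/K_\star\rceil$.

The construction also applies without a KL assumption.

**Theorem 2.** Fix $L,\Delta,\sigma_\star>0$, use the Euclidean norm, and let $T$ be sufficiently large. For each statement below there is a finite dimension in which every learner has an instance satisfying that statement, A4 and $f(0)-f^\star\le\Delta$.

1. Assumption A1 holds and, with probability at least $0.9$,
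$$\|\nabla f(\hat x)\|_2\ge c\,(L\Delta\sigma_\star^2/T)^{1/4}/\log^{9}T.$$
2. We have $\mathbb E\|\nabla\phi(x;\xi)-\nabla\phi(x';\xi)\|_2^2\le L^2\|x-x'\|_2^2$ for all $x,x'$ and, with probability at least $0.9$,
$$\|\nabla f(\hat x)\|_2\ge c\,(L\Delta\sigma_\star/T)^{1/3}/\log^{10}T.$$

Up to logarithms, these bounds match SGD (Ghadimi and Lan, 2013) and SPIDER (Fang et al., 2018), respectively.

## 5 Strategy of the Construction

**Samples get used up.** Coordinates are indexed by *records* of past guesses about hidden coins. A record also reports how often those guesses disagree with a fresh sample. A sample that was consulted for the guesses disagrees slightly less often than a fresh one. It therefore rejects an accurate report, and its loss contains no information about the coins attached to extensions of that record.

**Progress remains easy with fresh data.** Detecting this discrepancy takes polynomially many guesses. Each record merges two earlier ones, so $O(\log T)$ levels suffice. The acceptance tolerance grows with the level, which ensures that barely accepted records have fully accepted extensions.

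**The noise level multiplies the cost.** We combine $N$ levels into a function with range of order $N$ but Lipschitz constant only $O(\log T)$. Making a token informative with probability $\theta$ then costs variance $\tilde O(1/\theta)$. Since $\tilde\Omega(N)$ informative tokens are needed, we obtain $T=\tilde\Omega(N/\theta)$.

## 6 Conclusion

Under A1–A4, the $T^{-1/3}$ law is a limit on the information in the corpus. A guarantee of polynomial gains from repeating tokens must use the model dimension or further structure of the loss.

## Limitations and Future Work

The dimension is doubly exponential, so the result does not predict what happens at practical model sizes. We have not optimized the logarithms.

Some growth of the dimension $D$ is necessary. Median-of-means gradient estimates on a net give error $\tilde O(\rho\sigma_\star\mu^{-1}\sqrt{D/T})$, which beats $\varepsilon_\star$ when $D$ is well below $K_\star$. Whether Theorem 1 holds in polynomial dimension, and in particular at a fixed number of tokens per parameter, remains open.

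## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Chai, H. Xiong. What is a repeated token worth? arXiv:2610.05591, 2026.
- S. Elder. Challenges in Bayesian adaptive data analysis. arXiv preprint, 2016.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. *NeurIPS*, 2018.
- I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
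- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- R. Islamov, R. Machacek, A. Lucchi, A. Silveti-Falls, E. Gorbunov, V. Cevher. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191, 2026.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- N. Muennighoff et al. Scaling data-constrained language models. *NeurIPS*, 2023.
- K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. *NeurIPS*, 2023.
- W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.
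- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

# Appendix

Throughout, $T\ge T_0$ is large, $\ell=\log T$, and $N$ is an integer with $\ell^2\le N\le T$. Set

$$Q=T^5,\quad k=Q^5,\quad \nu=Q^{-7},\quad H=\lceil14\log_2Q\rceil,\quad n=\Big\lfloor\frac{N}{2H+2}\Big\rfloor-1\ge \frac{cN}{\ell}.$$

## A Description of the Hard Instance

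### A.1 Registers

There are $9^N$ registers at level $0$, called leaves. For $1\le j\le N$, the set $I_j$ of level-$j$ registers consists of all ordered triples of level-$(j-1)$ registers with pairwise disjoint sets of leaves. The three entries of a register $e$ are its *inputs*. Write $j(e)$ for its level and $\omega_e=1/|I_{j(e)}|$ for its weight.

For a uniformly random $e\in I_j$, each input is uniform by symmetry. Any two inputs $a,b$ are distributed as independent uniform registers conditioned on disjointness. That event has probability at least $1-9^{j-1}/9^N\ge1/2$. Hence, for every nonnegative function $q$ on $I_{j-1}$,

$$\mathbb E[q_aq_b]\le2(\mathbb Eq_a)^2. \tag{2}$$

### A.2 Records

Each leaf has one record. Let $D_j$ be the total number of level-$j$ records, and let $R_j=Q^5D_{j-1}$. For $e\in I_j$ we define the following objects.

- A *pair* is a triple $(e,v_1,v_2)$, where $v_1,v_2$ are records of two different inputs of $e$, taken in the order of the inputs.
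- A *slot* $y$ is a pair together with an index in $\{1,\dots,R_j\}$.
- A *record* of $e$ is a triple $v=(y,\mathsf c,t)$, with a slot $y$, a guess $\mathsf c\in\{0,1\}^k$ and a report $t\in Q^{-8}\mathbb Z\cap[0,1]$. Its children are $v_1,v_2$.

The descendants of a record at any one level belong to distinct registers. Their slots are therefore distinct.

The space $\mathcal X$ has one coordinate for each record of level at least $1$. Let $x_e$ be the block of register $e$, and let $|\cdot|$ be the usual Euclidean norm. We use the inner product $\langle x,x'\rangle=\sum_e\omega_e\langle x_e,x_e'\rangle$ and write $\|\cdot\|$ for its norm. This is a standard Euclidean space after rescaling coordinates. Since $D_j\le D_{j-1}^6Q^{14}2^k$, we have $\dim\mathcal X\le\exp\exp(CN)$.

### A.3 Tests

Let $z$ assign a vector $z_y\in[0,1]^k$ to every slot. For a record $v=(y,\mathsf c,t)$ of level $j$, put $d_z(v)=\|\mathsf c-z_y\|_1/k$.

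If $j>H$, let $\bar d_z(v)$ be the average of $d_z$ over the $2^H$ descendants exactly $H$ levels below $v$. Otherwise let $\bar d_z(v)=0$. In both cases $\bar d_z(v)$ depends on $v$ only through its pair. Define

$$\operatorname{def}_z(v)=\max\{Qd_z(v),\ Q^8|\bar d_z(v)-t|,\ \operatorname{def}_z(v_1),\ \operatorname{def}_z(v_2)\},$$

$$\Lambda_z(v)=\min\{1,(j+1-\operatorname{def}_z(v))_+\},$$

$$A_z(v)=R_j^{-1/2}\,(1-kd_z(v))_+\,(1-Q^8|\bar d_z(v)-t|)_+ .$$

At level $0$, set $\operatorname{def}_z=0$ and $\Lambda_z=1$.

We regard $\Lambda_z$ as a diagonal operator on $\mathcal X$. For inputs $a,b$ of $e$, we regard $A_z$ as the linear map sending $w_a\otimes w_b$ to the block of $e$ with entries $A_z(v)w_a(v_1)w_b(v_2)$. Entries of records built on other inputs are zero. The columns of this map are indexed by pairs and have disjoint supports.

The hidden parameter $p$ has independent $\mathrm{Beta}(\nu,\nu)$ entries $p_{y,i}$. Given $p$, a *sample* $z$ has independent $\mathrm{Bernoulli}(p_{y,i})$ entries. Put

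$$\beta_y=\min\Big\{1,\sum_{i\le k}\min(p_{y,i},1-p_{y,i})\Big\}.$$

Call $p$ *good* if, for every pair, the average of $\beta_y$ over its slots is at most $2Q^{-2}$.

### A.4 The loss

For $w\in\mathcal X$ write $[w_e]=\sqrt{1+|w_e|^2}$. For a leaf $a$, fix the scalar $w_a=N$. Let $\chi$ be a fixed smooth function with $0\le\chi'\le1$, equal to the identity on $[0,2]$ and constant on $[3,\infty)$. With $\eta=\ell^{-3}$, define

$$g_{e,ab}=\frac{\langle w_e,A_z(w_a\otimes w_b)\rangle}{[w_e]\sqrt{[w_e]^2+|w_a|^2}\sqrt{[w_e]^2+|w_b|^2}},\qquad
V_e=[w_e]^2\exp\Big(\eta\sum_{ab}g_{e,ab}\Big),$$

$$\lambda_e=\sum_{e':\,j(e')\le j(e)}\frac{\omega_{e'}}{V_e+V_{e'}},\qquad
\Gamma_z(w)=\sum_e\omega_e\chi(\lambda_e),\qquad F_z(x)=\Gamma_z(\Lambda_zx).$$

Here $ab$ ranges over the three choices of two inputs, and sums over $e,e'$ exclude leaves. Note that $0\le F_z\le3N$.

Let $\vartheta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ up to $2$ and to $0$ from $3$ on. With $\mathcal C=\{x\ge0:\|x\|\le T^2\}$, set

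$$U_z(x)=\vartheta\Big(\frac{\|x\|}{T^2}\Big)\frac{(F_z(x)-N/4)_+^2}{4N},\qquad P(x)=\ell^8\operatorname{dist}(x,\mathcal C)^2,\qquad \Phi=P+U_p .$$

Finally, let $\theta=n/(100T)$ and $\mathcal R=U_p-\mathbb E_zU_z$. The loss of a token is

$$
\phi=\begin{cases}
P+U_z/\theta&\text{with probability }\theta,\text{ for a fresh sample }z,\\
P+100T\,\mathcal R&\text{with probability }1/(100T),\\
P&\text{otherwise.}
\end{cases}\tag{3}
$$

Its mean is $\Phi$. We call the first kind of token *informative*. The second kind removes a small averaging error, so that A3 holds exactly even near the minimum.

## B Verification of Assumptions

**Lemma 1.**

(a) For every $z$, the maps $A_z$ have operator norm at most $1$. If $A_z(v)>0$ and both children of $v$ have $\Lambda_z>0$, then $\Lambda_z(v)=1$.

(b) The parameter $p$ is good with probability at least $0.99$. For good $p$, we have $|A_pu|\ge|u|/2$ for all $u$.

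(c) For good $p$, a sample $z$, and fixed $x$ and $u$,
$$\mathbb E\|(\Lambda_z-\Lambda_p)x\|^2\le CQ^{-2}\|x\|^2,\qquad \mathbb E|(A_z-A_p)u|^2\le CQ^{-2}|u|^2 .$$

*Proof.* On one slot, a column of $A_z$ equals $R_j^{-1/2}\psi_z\otimes\zeta_z$, where
$$\psi_z(\mathsf c)=(1-\|\mathsf c-z_y\|_1)_+,\qquad \zeta_z(t)=(1-Q^8|\bar d_z-t|)_+.$$

(a) By a union bound, $\psi_z(\mathsf c)$ is at most the probability of $\mathsf c$ under independent bits with means $z_y$. Thus $\|\psi_z\|_1\le1$. The vector $\zeta_z$ has sum $1$ and at most two nonzero entries, so $1/2\le|\zeta_z|^2\le1$. Every column therefore has norm at most $1$, and the columns are orthogonal.

Under the stated positivity conditions, the first two terms in $\operatorname{def}_z(v)$ are below $1$ and the last two are below $j$. Hence $\Lambda_z(v)=1$.

(b) We have $\mathbb E\min(p_{y,i},1-p_{y,i})\le2\mathbb E[p_{y,i}(1-p_{y,i})]\le\nu$, so $\mathbb E\beta_y\le Q^{-2}$. Level $j$ has at most $D_{j-1}^5$ pairs. By Hoeffding's inequality, goodness fails at that level with probability at most $D_{j-1}^5e^{-2QD_{j-1}}\le e^{-Q}$. Now sum over the levels.

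Let $\mathsf c^*$ be the rounding of $p_y$. Then $\psi_p(\mathsf c^*)=1-\beta_y$. For good $p$, each squared column norm is at least $\frac12(1-2Q^{-2})^2\ge\frac14$.

(c) The quantities $d_z(v)$ and $\bar d_z(v)$ have means $d_p(v)$ and $\bar d_p(v)$. The first averages $Q^5$ independent bits. The second is zero or averages at least $Q^{19}$ independent bits. Hence each of the events
$$|d_z-d_p|>Q^{-2},\qquad |\bar d_z-\bar d_p|>Q^{-9}$$
has probability at most $2e^{-2Q}$. A union bound over the tree of $v$ gives $|\Lambda_z(v)-\Lambda_p(v)|\le1/Q$, except with probability $2^{N+2}e^{-2Q}\le Q^{-2}$. This proves the first bound.

The vector $\psi_z$ equals the indicator of $\mathsf c^*$ with probability at least $1-\beta_y$, and $\psi_p$ is within $2\beta_y$ of that indicator. Thus $\mathbb E|\psi_z-\psi_p|^2\le C\beta_y$. Also $\mathbb E|\zeta_z-\zeta_p|^2\le2Q^{16}\operatorname{Var}\bar d_z\le Q^{-3}$. Averaging over slots bounds the expected squared norm of each column of $A_z-A_p$ by $CQ^{-2}$. These columns have disjoint supports, which gives the second bound. ∎

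**Lemma 2.** For every $z$, both $F_z$ and $\nabla F_z$ are $C\ell$-Lipschitz. Moreover, viewing $\Gamma$ as a function of arbitrary numbers $V_e\ge1/2$,
$$0\le\kappa_e:=-\frac1{\omega_e}\frac{\partial\Gamma}{\partial\log V_e}\le C\ell .$$

*Proof.* Let $W_{ee'}=1/(V_e+V_{e'})\le1$, and call $e$ *active* if $\lambda_e<3$.

Consider the active registers with $V_e\in[s,2s)$. One of highest level among them has $\lambda_e$ at least their total weight divided by $4s$. Their total weight is therefore at most $12s$. Registers with $V_e\ge N$ contribute at most $1$ to $\sum_e\omega_e/V_e$. Summing over dyadic $s$ gives

$$\sum_{e\text{ active}}\omega_e/V_e\le C\ell. \tag{4}$$

Differentiation gives

$$\kappa_e=\sum_{e'}\omega_{e'}V_eW_{ee'}^2\big(\chi'(\lambda_e)\mathbf 1_{j(e')\le j(e)}+\chi'(\lambda_{e'})\mathbf 1_{j(e)\le j(e')}\big). \tag{5}$$

Since $V_eW_{ee'}^2\le W_{ee'}$, the first part is at most $3$. The second is at most $C\ell$ by (4).

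Now differentiate along a line in $w$ with direction $h$, setting $h_a=0$ at leaves. Put $G_e^2=|h_e|^2+\sum_{a\text{ input of }e}|h_a|^2$. Inputs are uniform, so $\sum_e\omega_eG_e^2\le4\|h\|^2$.

The map $u\mapsto u/[u]$ has first derivative $O([u]^{-1})$ and second derivative $O([u]^{-2})$. The function $g_{e,ab}$ is a trilinear form of norm at most $1$ in components of three such maps, each with $[u]\ge[w_e]$. Consequently $|g_{e,ab}|\le1$ and

$$0.9[w_e]^2\le V_e\le1.1[w_e]^2,\qquad |\dot V_e|\le C\sqrt{V_e}\,G_e,\qquad|\ddot V_e|\le CG_e^2. \tag{6}$$

It follows that $|\dot W_{ee'}|\le CW_{ee'}^{3/2}(G_e+G_{e'})$ and $|\ddot W_{ee'}|\le CW_{ee'}^2(G_e^2+G_{e'}^2)$.

Let $\pi_{ee'}=\omega_e\omega_{e'}W_{ee'}$ when $e$ is active and $j(e')\le j(e)$, and let it be zero otherwise. Its row sums are at most $3\omega_e$. By (4), its column sums are at most $C\ell\omega_{e'}$. Hence
$$\sum\pi_{ee'}W_{ee'}\le C\ell,\qquad\sum\pi_{ee'}(G_e^2+G_{e'}^2)\le C\ell\|h\|^2.$$

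Cauchy–Schwarz gives $|\dot\Gamma|\le C\sum\pi_{ee'}W_{ee'}^{1/2}(G_e+G_{e'})\le C\ell\|h\|$. For active $e$ it also gives
$$\dot\lambda_e^2+|\ddot\lambda_e|\le C\sum_{j(e')\le j(e)}\omega_{e'}W_{ee'}^2(G_e^2+G_{e'}^2).$$
Therefore $|\ddot\Gamma|\le C\ell\|h\|^2$. The claims for $F_z$ follow because $\Lambda_z$ is a contraction. ∎

**Lemma 3.** Let $p$ be good, $x\ge0$ and $F_p(x)>N/8$. There is a unit vector $h\ge0$ with
$$\langle\nabla F_p(x),h\rangle\le-\ell^{-5},\qquad\langle x,h\rangle\le CN.$$

*Proof.* Put $w=\Lambda_px$, $q_e=[w_e]^{-2}$ and $\bar q_j=\sum_{e\in I_j}\omega_eq_e\le1$. At the leaves, $\bar q_0\le N^{-2}$.

By (6), $\lambda_e\le\frac{10}9\sum_{j=1}^{j(e)}\bar q_j$. Since $F_p(x)>N/8$, there is a first $J$ with $\sum_{j=1}^J\bar q_j>1/100$. This sum is at most $1.01$, so $\chi'(\lambda_e)=1$ at all levels up to $J$.

*Step 1: many registers can be improved.* Call $e$ *guided* if two of its inputs satisfy $|w_a|\ge[w_e]/5$. Otherwise two inputs $a,b$ violate this inequality, and there are two cases.

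- If $[w_e]\le5$, then $q_a,q_b\ge1/2$, so $q_e\le4q_aq_b$.
- If $[w_e]>5$, then $[w_a]^2\le\frac2{25}[w_e]^2$, so $q_e\le\frac2{25}q_a$.

By (2), for $j\le J$ the unguided registers contribute at most
$$24\bar q_{j-1}^{\,2}+\tfrac6{25}\bar q_{j-1}\le\tfrac12\bar q_{j-1}$$
to $\bar q_j$. The guided registers up to level $J$ therefore have $\sum\omega_eq_e\ge1/300$. Those with $[w_e]^2>1000N$ contribute at most $1/1000$.

Hence there are a dyadic $s\le1000N$ and a set $E$ of guided registers up to level $J$ such that
$$[w_e]^2\in[s,2s)\ \text{ for } e\in E,\qquad m:=\frac1s\sum_{e\in E}\omega_e\ge\frac c\ell .$$
Restricting (5) to $e'\in E$ gives $\kappa_e\ge cm$ for every $e\in E$.

*Step 2: the direction.* For $e\in E$, choose two inputs $a,b$ witnessing that it is guided. Let $h_e$ be $A_p(w_a\otimes w_b)$ normalized to unit length. Set all other blocks to zero. Then $h\ge0$ and $\|h\|^2=ms$. By Lemma 1(a), $\Lambda_ph=h$, so moving $x$ along $h$ moves $w$ along $h$.

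Let $\tau_e=\langle w_e,h_e\rangle/[w_e]^2\ge0$. Consider any $g_{e,ab}$, which lies in $[0,1]$ here. Its numerator has nonnegative derivative. Its denominator has logarithmic derivative at most $3\tau_e+\tau_a+\tau_b$.

For the chosen inputs of $e\in E$, the numerator has derivative at least $|w_a||w_b|/2$ by Lemma 1(b). Divided by the denominator, this is at least $1/(52\sqrt{2s})$. Thus, for every $e$,
$$(\log V_e)^{\cdot}\ge(2-9\eta)\tau_e-2\eta\sum_{a\text{ input of }e}\tau_a+c\eta s^{-1/2}\mathbf 1_{e\in E}.$$

Multiply by $\omega_e\kappa_e$ and sum. Using $\kappa_e\ge cm$ on $E$, $\kappa_e\le C\ell$ everywhere, and uniformity of inputs, we get
$$-\langle\nabla F_p(x),h\rangle\ge(cm-C\eta\ell)\sum_{e\in E}\omega_e\tau_e+c\eta m^2\sqrt s .$$

The first term is nonnegative, since $m\ge c/\ell$ and $\eta\ell=\ell^{-2}$. Dividing by $\|h\|$ leaves at least $c\eta m^{3/2}\ge\ell^{-5}$. Finally,
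$$\frac{\langle x,h\rangle}{\|h\|}=\frac{\langle w,h\rangle}{\|h\|}\le\Big(2s\sum_{e\in E}\omega_e\Big)^{1/2}\le CN. \qquad ∎$$

**Lemma 4.** For every $z$, both $U_z$ and $\nabla U_z$ are $C\ell$-Lipschitz, and $0\le U_z\le3N$. For good $p$, the function $\Phi$ is $3\ell^8$-smooth, has minimum $0$, and satisfies

$$\|\nabla\Phi\|\ge\min\Big\{\frac{\Phi}{6\ell^5N},\ \ell^4\sqrt{\Phi/2}\Big\}\quad\text{everywhere}. \tag{7}$$

*Proof.* The bounds on $U_z$ follow from Lemma 2, the product rule and $\ell^2\le N\le T$. Since $\mathcal C$ is convex, $P$ is $2\ell^8$-smooth and $\|\nabla P\|=2\ell^4\sqrt P$.

Fix $x$ and let $u=(F_p(x)-N/4)_+/(2N)\le3/2$. Then $U_p\le Nu^2$ and $\|\nabla U_p\|\le C_1\ell u$ for a universal $C_1\ge1$.

*Case 1: $\|\nabla P\|\ge2C_1\ell u$.* Here $\|\nabla\Phi\|\ge\|\nabla P\|/2\ge\max\{u,\ell^4\sqrt P\}$.

*Case 2: $\|\nabla P\|<2C_1\ell u$.* Here $u>0$ and $P\le u^2$. The projection $\bar x$ of $x$ onto $\mathcal C$ satisfies $\|x-\bar x\|\le C\ell^{-7}$. Thus $\nabla U_p(x)=u\nabla F_p(x)$ and $F_p(\bar x)>N/8$. Take $h$ from Lemma 3 at $\bar x$. By Lemma 2,
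$$\langle\nabla F_p(x),h\rangle\le-\ell^{-5}+C\ell^{-6}.$$

The vector $x-\bar x$ is the sum of the nonpositive vector $x-x_+$ and the orthogonal vector $x_+-\bar x$. The latter is a nonnegative multiple of $\bar x$ and vanishes unless $\|\bar x\|=T^2$. Therefore
$$\langle\nabla P,h\rangle\le\|\nabla P\|\,\langle\bar x,h\rangle/T^2\le C\ell u/T .$$
Together these bounds give $\|\nabla\Phi\|\ge u/(2\ell^5)$.

If $P<Nu^2$, then $\Phi\le3Nu$, and either case gives the first bound in (7). If $P\ge Nu^2$, then Case 1 applies and $P\ge\Phi/2$, which gives the second. Finally, $\Phi$ is coercive and so has a minimizer, where (7) forces $\Phi=0$. ∎

**Lemma 5.** For good $p$, we have $\|\nabla\mathcal R\|\le1/T$ everywhere. The gradient of the loss (3) has variance at most $\ell^4T/N$.

*Proof.* The residual $\mathcal R$ vanishes when $\|x\|\ge3T^2$. For other $x$, put $w=\Lambda_px$. Then
$$|F_z(x)-F_p(x)|\le C\ell\|(\Lambda_z-\Lambda_p)x\|+|\Gamma_z(w)-\Gamma_p(w)|.$$

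By Lemma 1(c), the first term has mean at most $C\ell T^2/Q$. At the fixed point $w$, replacing $A_p$ by $A_z$ changes each $\log V_e$ by at most $C/Q$ in expected absolute value. Since $0\le\kappa_e\le C\ell$, the second term has mean at most $C\ell N/Q$. Hence $\sup|\mathcal R|\le C\ell T^{-3}$.

An $M$-smooth function bounded in absolute value by $\delta$ has squared gradient norm at most $4M\delta$, by the descent lemma. Thus $\|\nabla\mathcal R\|^2\le C\ell^2T^{-3}\le T^{-2}$. The variance is at most
$$\mathbb E\|\nabla\phi-\nabla P\|^2\le C\ell^2/\theta+100/T\le\ell^4T/N. \qquad ∎$$

## C Lower Bound Proofs

Say that $z$ *accepts* $v$ if $\operatorname{def}_z(v)\le N+1$. Acceptance of a record implies acceptance of all its descendants. A slot is *open* to $z$ if $z$ accepts both records in its pair. The *view* of $z$ is the collection of strings $z_y$ at its open slots.

Every record on a closed slot is rejected. Such a record has $\Lambda_z(v)=0$, so its coefficient $A_z(v)$ multiplies zero in $F_z$. On an open slot, $\operatorname{def}_z$ and $A_z$ involve only strings at open slots. Induction on the level now gives two facts.

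- Which level-$j$ slots are open is determined by the view below level $j$.
- The entire function $U_z$ is determined by the view.

**Lemma 6.** Draw $p$ from the prior, and let $z^1,\dots,z^n$ be independent samples given $p$. Conditionally on their views, every record $v$ of level above $N/2$ satisfies $\Pr[\Lambda_p(v)>0]\le e^{-Q}$.

*Proof.* Reveal the views level by level. The strings revealed at each level are selected using only earlier observations, so the likelihood is the product of the Bernoulli likelihoods of the revealed bits. Under the posterior, the entries of $p$ are therefore independent Beta variables. If slot $y$ is open to the set $\mathcal O_y$ of samples, then every record $u$ on that slot satisfies

$$\mathbb E[d_p(u)\mid\text{views}]=\frac{\nu+\sum_{i\in\mathcal O_y}d_{z^i}(u)}{2\nu+|\mathcal O_y|}. \tag{8}$$

Let $\mathcal S(v)$ be the set of samples accepting $v$. The slot $y$ of any descendant has $\mathcal O_y\supseteq\mathcal S(v)$. Suppose this inclusion is strict for some descendant exactly $H$ levels below $v$. Replace $v$ by a child of that descendant. This lowers the level by $H+1$ and strictly enlarges $\mathcal S$.

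The replacement can occur at most $n$ times, and $N/2\ge(n+1)(H+1)$. We therefore reach a record $v'$ of level above $H$ whose $2^H$ descendants at depth $H$ all have $\mathcal O_y=\mathcal S(v')=:\mathcal S$. The choice of $v'$ depends only on $v$ and the views. If $\Lambda_p(v)>0$, then $p$ accepts $v'$.

Suppose first that $\mathcal S$ is empty. By (8), $\bar d_p(v')$ has posterior mean $1/2$. Acceptance by $p$ requires $\bar d_p(v')\le(N+1)/Q\le1/4$.

Suppose next that $\mathcal S$ is nonempty. Let $\delta$ be the average of $\bar d_{z^i}(v')$ over $i\in\mathcal S$, and let $t$ be the report of $v'$. These samples accept $v'$, so $\delta\le1/4$ and $|\delta-t|\le(N+1)Q^{-8}$. By (8),
$$\mathbb E[\bar d_p(v')\mid\text{views}]=\delta+\frac{\nu(1-2\delta)}{2\nu+|\mathcal S|}\ge\delta+\frac{\nu}{4N}.$$
Acceptance by $p$ requires $\bar d_p(v')\le\delta+2(N+1)Q^{-8}\le\delta+\nu/(8N)$.

In both cases, $\bar d_p(v')$ must fall at least $\nu/(8N)$ below its posterior mean. It averages at least $Q^{19}$ conditionally independent variables in $[0,1]$. Hoeffding's inequality bounds the probability by $\exp(-Q^5/(32N^2))\le e^{-Q}$. ∎

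**Theorem 3 (Normalized form of Theorem 1).** For every learner there is a good $p$ such that, given $T$ tokens from (3), its output satisfies $\Phi(\hat x)\ge N/64$ with probability at least $0.9$. The same holds if the second loss in (3) is replaced by $P$.

*Proof.* Draw $p$ from the prior. The token types are independent of $p$. With probability at least $0.98$, at most $n$ tokens are informative and no token is of the second kind. Condition on any such sequence of types and on the learner's randomness. Then $\hat x$ is a function of the views of $n$ samples.

If $\|\hat x\|>2T^2$, then $\Phi(\hat x)\ge P(\hat x)\ge N$. Otherwise let $w=\Lambda_p\hat x$. Lemma 6 gives
$$\mathbb E\Big[\sum_{j(e)>N/2}\omega_e|w_e|^2\ \Big|\ \text{views}\Big]\le4T^4e^{-Q}.$$
By Markov's inequality, this sum is at most $1/4$ with probability at least $0.99$.

On that event, at least $3/4$ of the registers in each level above $N/2$ have $|w_e|\le1$, and hence $V_e\le3$. Such a register in the $i$-th of these levels has $\lambda_e\ge i\cdot\frac34\cdot\frac16=i/8$. Therefore
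$$F_p(\hat x)\ge2\cdot\tfrac34\,(N/2-16)\ge N/2,$$
which gives $\Phi(\hat x)\ge N/64$.

By Lemma 1(b), with probability at least $0.96$ this bound holds and $p$ is good. Averaging over $p$ yields a good parameter with the stated property. The argument never used the form of the second loss. ∎

Below we rescale an instance by replacing $\phi(x)$ with $a\,\phi(x/r)$ for scalars $a,r>0$. This multiplies values by $a$, gradients by $a/r$ and smoothness constants by $a/r^2$.

**Proof of Theorem 1.** Write $\bar\sigma=\rho\sigma_\star$ and choose
$$N=\lceil K_\star\ell^{-8}\rceil,\qquad r=\frac1{\mu N\ell^6},\qquad a=\frac{Lr^2}{3\ell^8}.$$
Then $\ell^2\le N\le T$ and $\frac16\varepsilon_\star\ell^{-12}\le aN\le\frac13\varepsilon_\star\ell^{-12}$.

By Lemma 4, the rescaled objective $f$ is $L$-smooth, with $f^\star=0$ and $f(0)\le3aN\le\Delta$. By Lemma 5, its gradient variance is at most
$$\frac{a^2}{r^2}\cdot\frac{\ell^4T}N=\frac{L^2T}{9\mu^2N^3\ell^{24}}\le\bar\sigma^2 .$$
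Inequality (7) becomes

$$\|\nabla f\|_2\ge\min\{\ell\mu f/6,\ \sqrt{Lf/6}\}. \tag{9}$$

Since $\sqrt{\Delta f}\ge\min\{f,\Delta\}$ and $\Delta\le cL/\mu^2$, this implies A3. Theorem 3 gives error at least $aN/64$, proving the Euclidean case.

For $\ell_\infty$, let $d=\dim\mathcal X$. Kashin's theorem (1977) provides a linear Euclidean isometry $M:\mathbb R^d\to\mathbb R^{2d}$ with $\|Mg\|_1\ge c_0\sqrt{2d}\,\|g\|_2$ for all $g$, where $c_0>0$ is universal. Here $\rho=\sqrt{2d}$. The surjection $\Pi=M^\top/\sqrt{2d}$ satisfies
$$\|\Pi x\|_2\le\|x\|_\infty,\qquad c_0\|g\|_2\le\|\Pi^\top g\|_1\le\|g\|_2,\qquad\rho\|\Pi^\top g\|_2=\|g\|_2 .$$

Compose every loss with $\Pi$. Then A1 holds, and A4 holds with $\sigma_\star=\bar\sigma/\rho$. The right side of (9) loses a factor $c_0$, so A3 still holds for large $T_0$ and small $c$. A learner for the composed instance gives a Euclidean learner with output $\Pi\hat x$ and the same error.

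For the spectral norm, use $2d\times2d$ matrices and the map $X\mapsto\Pi\operatorname{diag}(X)$. Again $\rho=\sqrt{2d}$. The same relations hold because $\|\operatorname{diag}X\|_\infty\le\|X\|_{\rm op}$ and the nuclear norm of a diagonal matrix is the $\ell_1$ norm of its diagonal. ∎

**Proof of Theorem 2.** By (7), $\Phi\ge N/64$ implies $\|\nabla\Phi\|\ge\ell^{-5}/384$. In both parts take $a=\Delta/(3N)$, so the initial gap is at most $\Delta$. Both choices of $N$ below lie in $[\ell^2,T]$ for large $T$.

For part 1, take $N=\lceil\sqrt{L\Delta T}/\sigma_\star\rceil$ and $r^2=3\ell^8a/L$. The objective is $L$-smooth and $(a/r)^2=L\Delta/(9\ell^8N)$. The variance is at most $L\Delta T/N^2\le\sigma_\star^2$. Theorem 3 gives gradient norm at least $(a/r)\ell^{-5}/384$, as claimed.

For part 2, replace the second loss in (3) by $P$. The population objective becomes $\Phi-\mathcal R=P+\mathbb E_zU_z$, which is nonnegative, coercive and at most $3N$ at the origin. The variance bound of Lemma 5 still holds. By Theorem 3 and Lemma 5, the gradient at the output has norm at least $\ell^{-5}/400$ with probability at least $0.9$. Lemma 4 gives
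$$\mathbb E\|\nabla\phi(x)-\nabla\phi(x')\|^2\le(8\ell^{16}+C\ell^2/\theta)\|x-x'\|^2\le\ell^{18}\,\frac TN\,\|x-x'\|^2 .$$

Take $N=\lceil(L\Delta/\sigma_\star^2)^{2/3}T^{1/3}\rceil$ and $r^2=a\ell^9\sqrt{T/N}/L$. The mean-squared smoothness constant is then at most $L$, and $(a/r)^2=L\Delta/(3\ell^9\sqrt{NT})$. The variance is at most $L\Delta\sqrt T/N^{3/2}\le\sigma_\star^2$. The gradient norm is at least $(a/r)\ell^{-5}/400\ge c(L\Delta\sigma_\star/T)^{1/3}\ell^{-10}$. ∎

## D In-Expectation Convergence of One Pass

**Proof of Corollary 1.** The lower bound follows from Theorem 1. For the upper bound we adapt the standard descent argument, as used by Islamov et al. (2026), to the truncation in A3.

Let $BS=\lceil T/K_\star\rceil$, $K=\lfloor T/(BS)\rfloor\ge K_\star/4$ and $\gamma=\ell/(\mu K)$. Starting from $x_0=0$, compute a fresh batch gradient $g_i$ and set
$$x_{i+1}=x_i+\gamma d_i,\qquad d_i\in\arg\min_{\|d\|\le1}\langle g_i,d\rangle.$$

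Put $\delta_i=f(x_i)-f^\star$ and $\varphi(\delta)=\delta-\gamma\mu\min\{\delta,\Delta\}$. By A1 and A3,
$$\delta_{i+1}\le\varphi(\delta_i)+2\gamma\|g_i-\nabla f(x_i)\|_*+L\gamma^2/2 .$$

Since $\gamma\mu\le1$, the map $\varphi$ is nondecreasing and $1$-Lipschitz. Iterating and applying A2 and A4 yields
$$\mathbb E\delta_K\le(1-\gamma\mu)^K\Delta+\frac{2K\gamma\rho\sigma_\star}{\sqrt{BS}}+\frac{KL\gamma^2}2\le\frac\Delta T+2\ell\varepsilon_\star+2\ell^2\varepsilon_\star .$$
Finally, $\Delta/T\le L/(\mu^2K_\star)=\varepsilon_\star$. ∎
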